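# A non-integer error in the reduction of colored noise to white noise: two neurons with strongly shared input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast colored noise in an integrate-and-fire neuron can be traded for white noise by raising threshold and reset by an amount proportional to $k=\sqrt{\tau_s/\tau}$. It has been suggested that this theory can be continued to higher orders. Here we construct a circuit in which it cannot. A leaky integrate-and-fire neuron with colored noise receives instantaneous inhibition from one with white noise, and the two noise sources have correlation $c$. For every $0<c<1$ we prove that the shifted boundaries give the firing rate with error $O(k^\gamma)$, where $\gamma=\pi/\arccos(-c)\in(1,2)$. For $c$ above a non-explicit $c_*<1$ we prove that they overestimate the rate by exactly this order. The rate then has no expansion to second order in $k$, and the error exponent tends to one as $c\to1$.

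## I. Introduction

Schuecker, Diesmann and Helias [1,2] reduce a threshold system with fast colored noise to a system with white noise. To first order in $k$ the color enters only through the boundary conditions. It raises threshold and reset by $k\ell$, where $\ell=|\zeta(\tfrac12)|/\sqrt2$ is their $\alpha/2$. This extends earlier stationary results [3–6]. They present the shift as a general recipe, use it for networks, and suggest that their formulation may lead to higher orders.

We show that no error bound $O(k^{1+\varepsilon})$, with a fixed $\varepsilon>0$, holds for the recipe in general. The example has two neurons, constant parameters and no delay, and the observable is the mean firing rate. The obstruction sits at the corner where the two thresholds meet. We first derive estimates for the boundary layer and the corner, and then apply them to the rate. The upper bound holds for all $0<c<1$, and the matching lower bound holds for $c$ near one.

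## II. Effective diffusion with two thresholds

### A. The circuit and its reduction

In the dimensionless variables of [1], a principal neuron $y$ and an interneuron $x_2$ obey

$$
\dot y=-y+\frac zk,\qquad k\,dz=-\frac zk\,ds+dW_1,\qquad dx_2=-x_2\,ds+dW_2 . \tag{1}
$$

Here $W_1,W_2$ are standard Brownian motions with correlation $c$. Fix $R<\theta$ and $J>0$, and put $d=\theta-R$. There are two types of spikes:

1. When $y=\theta$, we set $y\leftarrow R$.
2. When $x_2=\theta$, we set $x_2\leftarrow R$ and $y\leftarrow y-J$.

The noise $z$ is not reset. We start at $y=x_2=R$, $z=0$ and let $N(t)$ count the spikes of type 1. The firing rate $\nu(k)$ denotes any limit point of $\mathbb E N(t)/t$ as $t\to\infty$.

The variable $x_1=(1-k^2)y+kz$ satisfies, exactly,

$$
dx_1=-x_1\,ds+dW_1,\qquad k^2\dot y=x_1-y \tag{2}
$$

between spikes. At a spike it drops by $(1-k^2)d$ or by $(1-k^2)J$.

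The *reduced circuit* replaces the principal neuron by a white-noise neuron $x_1$ with threshold $\tilde\theta=\theta+k\ell$, reset $\tilde R=R+k\ell$ and inhibitory jumps $J$. Its stationary rate is $\tilde\nu(k)$.

**Theorem.** *Fix $R<\theta$ and $J>0$. Let $0<c<1$ and $\gamma=\pi/\arccos(-c)$.*

*(i) There is a constant $C_c$ such that $|\nu(k)-\tilde\nu(k)|\le C_ck^\gamma$ for all small $k$.*

*(ii) There is $c_*<1$ such that, if $c>c_*$, then also $\tilde\nu(k)-\nu(k)\ge k^\gamma/C_c$ for all small $k$.*

*(iii) We have $\tilde\nu(k)=\nu_0+k\nu_1+O(k^2)$. Hence, for $c>c_*$, no polynomial in $k$ approximates $\nu(k)$ with error $o(k^\gamma)$.*

### B. The corner: a heuristic argument

This subsection explains the mechanism and is not used in the proof.

By (2), $y$ is a moving average of $x_1$. The principal neuron fires when $x_1=\theta+kV$, where $V$ is random with mean $\ell$. This is the origin of the shift. Before the spike, however, $x_1$ has passed through a maximum $\theta+kM$ with $M\ge V$.

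Suppose both neurons are near threshold and $c$ is near one. The offset $q=(x_1-x_2)/k$ is then almost frozen. The principal neuron fires first if $M<q$, whereas in the reduced circuit it fires first if $\ell<q$. Such close races occur at a rate of order $k^\gamma$ and are evenly spread in $q$. The reduction therefore awards too many of them to the principal neuron, at a rate proportional to $k^\gamma\,\mathbb E(M-V)$.

### C. The corner: a formal setting

Put $\beta=\arccos(-c)$ and $\kappa=\sqrt{2(1-c)}$. Define $u\in\mathbb R^2=\mathbb C$ by

$$
x_1-\tilde\theta=n_1\cdot u,\qquad x_2-\theta=n_2\cdot u,\qquad n_{1,2}=\left(-\sin\tfrac\beta2,\ \pm\cos\tfrac\beta2\right). \tag{3}
$$

Since $n_1\cdot n_2=c$, the generator of $x=(x_1,x_2)$ between spikes is $\mathcal A=\frac12\Delta+b\cdot\nabla$. The drift $b$ is a gradient and is affine in $u$. All gradients and distances refer to $u$.

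The reduced circuit lives in the wedge $\mathcal W=\{|\arg u|<\beta/2\}$. Its upper side, face 1, is $x_1=\tilde\theta$. Its lower side, face 2, is $x_2=\theta$. We also use

$$
Y=\frac{y-\theta}{k},\qquad X=\frac{x_1-\theta}{k}=(1-k^2)Y+z-k\theta\le z+1,\qquad q=\frac{x_1-x_2}{k}=\ell+\frac{\kappa}{k}\operatorname{Im}u . \tag{4}
$$

At a spike of type 1 we have $Y=0$ and $0<X\le q$. At a spike of type 2 we have $X=q$. No spike occurs at depth greater than $k\ell$ inside $\mathcal W$.

Fix any $t\ge e^{1/k}$. For a function $F$ of the state, let

$$
\langle F\rangle=\frac1t\,\mathbb E\int_0^tF\,ds,\qquad \mathcal N_i[F]=\frac1t\,\mathbb E\sum_{\text{type }i\text{ spikes in }[0,t]}F,\qquad \mathcal N=\mathcal N_1+\mathcal N_2 .
$$

In the sum, $F$ is evaluated just before the spike, and $F^+$ will denote its value just after. All estimates are uniform in $t$, so we may work with $\nu=\mathcal N_1[1]$.

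**Constants.** A constant $C$ stays bounded as $c\to1$. Constants $C_c$, and those implied by $O(\cdot)$, may depend on $c$ in any way. None depends on $k$, which is taken small after $c$ has been fixed. We write $O^*(k^a)$ for a term that is $O(k^{a-\varepsilon})$ for every $\varepsilon>0$. Terms smaller than every power of $k$ are called negligible and are omitted.

**Typical states.** For a small fixed $\varepsilon$, call a state typical if $|x|\le k^{-\varepsilon}$ and $e^{|z|}\le k^{-\varepsilon}$. The other states contribute negligibly to $\langle F\rangle$ and $\mathcal N[F]$ whenever $F$ is bounded by a polynomial in $k^{-1}$, $|x|$ and $e^{|z|}$ (Appendix A). After a typical spike, $Y\le-\min(d,J)/k$ and $|u|\ge d/2$.

Let $\mathcal L$ be the generator of (1). For functions with the above growth, together with their derivatives, Itô's formula gives the balance equation

$$
\langle\mathcal LF\rangle=\mathcal N[F-F^+]. \tag{5}
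$$

### D. The boundary layer

#### 1. Half-range problem

Dropping the drift of $x_1$ in (2) and measuring time in units of $k^2$ gives the layer process

$$
dX=dW,\qquad \dot Y=X-Y . \tag{6}
$$

Let $V$ be the value of $X$ when $Y$ first reaches zero.

**Lemma 1.** *There are a probability law $\Pi$ on $(0,\infty)$ with mean $\ell$ and a number $\eta\in(0,\frac12]$ with the following property. For continuous $\varphi$ with $|\varphi(V)|\le1+V$, the function*

$$
w(X,Y)=\mathbb E_{X,Y}\,\varphi(V)-\Pi(\varphi)
$$

*is smooth and harmonic for (6) in $Y<0$. It has boundary value $\varphi(X)-\Pi(\varphi)$ at $Y=0$, $X>0$. With $\omega=e^{\eta X}$ and the relations (4),*

$$
(1+|X|)\,|w|\le C\omega e^{4|z|}. \tag{7}
$$

The proof is in Appendix B.

#### 2. Occupation of the layer

Put $g=\cosh 8z$ and $\chi_r=(r^2+|u|^2)^{-1}$. Let $K$ be a large constant, to be fixed in Lemma 4.

**Lemma 2.** *If $\chi=1$, or $\chi=\chi_r$ with $r\ge Kk$, then*

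$$
k^{-2}\langle g\omega\chi\rangle+\mathcal N[g\omega\chi]\le C\,\mathcal N[\chi], \tag{8}
$$

*with $C$ independent of $K$.*

*Proof.* We have $|\nabla^j\chi|\le C(Kk)^{-j}\chi$ for $j\le2$. On typical states, direct differentiation gives

$$
k^2\mathcal L(g\omega\chi)\le(C-|z|)\,g\omega\chi\le-g\omega\chi+C\omega\chi,\qquad k^2\mathcal L(\omega\chi)\ge\tfrac14\eta^2\omega\chi .
$$

Both functions are negligible after a spike. By (5), the left side of (8) is at most $Ck^{-2}\langle\omega\chi\rangle\le C\mathcal N[\omega\chi]$. Since $X\le z+1$, for every $a>0$ we have $\omega\le ag\omega+C(a)$. Take $a$ small and absorb the first term. ∎

#### 3. Averaging over the layer

The next estimate says that $V$ is nearly independent of slowly varying functions of the position.

**Lemma 3.** *Let $r\ge Kk$. Suppose $|\nabla^j\psi|\le\chi_r^{(1+j)/2}+P(x)$ for $j=0,1,2$, where $P$ is a polynomial independent of $k$. Then, for $w$ as in Lemma 1,*

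$$
|\mathcal N[w\psi]|\le Ck\,\mathcal N[\chi_r]+O^*(k). \tag{9}
$$

*Proof.* Let $w'=\partial w/\partial x_1$ at fixed $y$. By (2) and harmonicity, $dw=w'(dW_1-x_1ds)$ between spikes. This holds up to the spike time. Indeed, $w$ is a uniformly integrable martingale for (6), and restoring the drift is locally an equivalent change of measure.

Let $h=\chi/\omega$, with $\chi=1$ or $\chi=\chi_r$. Young's inequality gives

$$
\begin{aligned}
\mathcal L(w^2h)&=hw'^2+2ww'(n_1\cdot\nabla h-x_1h)+w^2\mathcal Ah\\
&\ge\tfrac12hw'^2-C(k^{-2}+|b|^2+|x|^2)\,w^2h .
\end{aligned}
$$

By (7), $w^2h\le Cg\omega\chi$. Apply Itô's formula with localization and monotone convergence, and then (8). The result is

$$
\langle w'^2\chi/\omega\rangle\le C\,\mathcal N[\chi].
$$

This bound justifies (5) for $w\psi$. Since $w^+$ is negligible,

$$
\mathcal N[w\psi]=\langle w\,\mathcal A\psi\rangle+\langle w'(n_1\cdot\nabla\psi-x_1\psi)\rangle .
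$$

For some polynomial $P_1$, the two integrands are bounded by

$$
k\,w'^2(\chi_r+1)/\omega+Ck^{-1}g\omega\,(\chi_r+P_1),
$$

apart from a negligible contribution to the first. The preceding bound and (8) give (9). ∎

### E. Density near the corner

Write $\mu(r)=r^{-2-\gamma}\langle\mathbf 1_{|u|\le r}\rangle$.

**Lemma 4.** *One can choose $K$, bounded as $c\to1$, a radius $r_0>0$ independent of $k$, and a number $A\in[1/C_c,C_c]$, such that*

$$
A/C\le\mu(r)\le CA\qquad(Kk\le r\le r_0). \tag{10}
$$

*If $r\ge Kk$ is a fixed multiple of $k$, then for small $k$*

$$
k^{-2}\langle g\omega\chi_r\rangle+\mathcal N[(1+g\omega)\chi_r]\le CA\,r^{\gamma-2}. \tag{11}
$$

*Proof.* **A rough lower bound.** Jumps only lower $x_1$ and $x_2$, and the moments of $x$ are bounded. Comparison with the process without jumps over one unit of time shows that, at each time $s\ge1$, $x$ lies in a fixed compact subset of $\{x_1,x_2\le\theta-1\}$ with probability at least $1/C_c$.

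No spike occurs in the translated wedge $\mathcal W+2k\ell$. Take a large bounded sector of it. Since $b$ is a gradient, the transition density killed on leaving this sector is comparable to the Brownian one. In a bounded Lipschitz domain, the latter is at time one at least a constant times $\phi(u)\phi(u')$, where $\phi$ is the Dirichlet ground state [7]. Measured from the tip of the sector, $\phi$ is a Bessel function of order $\gamma$ times $\cos(\gamma\arg u)$. Integration gives

$$
\mu(r)\ge1/C_c\qquad(Kk\le r\le1). \tag{12}
$$

**Spikes in terms of occupation.** Put $\mu^*(r_0)=\sup_{Kk\le r\le r_0}\mu(r)$. We have $\mathcal A\chi_r\le C\chi_r^2+C_c$. Equation (5) and summation over dyadic annuli, using $\gamma<2$, give

$$
\mathcal N[\chi_r]\le C\mu^*(r_0)\,r^{\gamma-2}+O(1)\qquad(Kk\le r\le r_0). \tag{13}
$$

The last term may depend on $r_0$.

**Comparison functions.** Appendix C constructs smooth functions $\Psi_\pm\ge0$ with these properties:

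* (a) $\Psi_\pm+(1+|u|)|\nabla\Psi_\pm|\le C(1+|u|)^{-\gamma}$ and $|\Delta\Psi_\pm|\le C$.
* (b) $\Delta\Psi_+\le-C^{-1}\mathbf 1_{|u|\le1}$ wherever $\operatorname{dist}(u,\mathcal W)\le C^{-1}\sqrt{1+|u|}$.
* (c) $\Delta\Psi_-\ge-C\mathbf 1_{|u|\le1}$, and $\Psi_-$ is supported at depth at least $1/C$ in $\mathcal W$.
* (d) As $r\to0$, the two functions $\Psi_{\pm,r}=r^{-\gamma}\Psi_\pm(u/r)$ converge to a common limit, locally uniformly in $u\ne0$. So do their radial derivatives.

Let $\vartheta$ be a radial cutoff, equal to one for $|u|\le\rho$ and zero for $|u|\ge2\rho$, where $\rho<\min(d,1)/4$. Take $Kk\le r\le r_0\le2\rho$ and apply (5) to $F=\vartheta\Psi_{\pm,r}$. After a typical spike $F^+=0$. The right side of (5) is therefore nonnegative for $\Psi_+$. For $\Psi_-$ it is zero, by (c), once $K$ is large.

On the left side, the drift contributes at most $C_c\rho\,\mu^*(2\rho)$ in absolute value, by (a). The cutoff contributes

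$$
A_\pm(r)=\left\langle\nabla\vartheta\cdot\nabla\Psi_{\pm,r}+\tfrac12\Psi_{\pm,r}\Delta\vartheta\right\rangle .
$$

These numbers are bounded by $C\rho^{-2-\gamma}$. By (d) they tend to a common value $A$ as $r\to0$, uniformly in $k$ and $t$.

It remains to treat the states excluded in (b). Since $x_2\le\theta$, we have $\operatorname{dist}(u,\mathcal W)\le CkX_+$. The excluded states thus have $X\ge C^{-1}\sqrt{1+|u|/r}$, and so $\omega r^2\chi_r\ge1/C$. By (8) and (13) they contribute at most

$$
Cr^{-\gamma}\langle\omega\chi_r\rangle\le CK^{-2}\mu^*(r_0)+O(k^{2-\gamma}).
$$

Altogether, as $k\to0$,

$$
\begin{aligned}
C^{-1}\mu(r)&\le A_+(r)+C_c\rho\,\mu^*(2\rho)+CK^{-2}\mu^*(r_0)+o(1),\\
C\,\mu(r)&\ge A_-(r)-C_c\rho\,\mu^*(2\rho)-o(1).
\end{aligned}
$$

Fix $K$ so large that the $K^{-2}$ term can be absorbed after taking the supremum over $r$. First take $r_0=2\rho$ with $\rho$ small. The drift term is then absorbed too, which proves $\mu^*(1)\le C_c$.

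Now choose $\rho$, and after it $r_0$, so small that $C_c\rho\,\mu^*(1)$ and $|A_\pm(r)-A|$ are far below the lower bound (12). The two inequalities give (10) and the bounds on $A$. Finally (8) and (13) give (11), because $r^{\gamma-2}\to\infty$. ∎

## III. Example: the firing rate under feed-forward inhibition

### A. White-noise spike count

In the reduced circuit, define the expected excess number of spikes

$$
U(x)=\lim_{t\to\infty}\left(\mathbb E_xN(t)-\tilde\nu t\right).
$$

Put $U_*=U(\tilde\theta-J,R)$ and $\delta=1+U(\tilde R-J,R)-U_*$. Thus $\delta$ is the expected number of spikes that the principal neuron gains by winning a tie.

**Lemma 5.** *The limit exists and is smooth on $\overline{\mathcal W}\setminus\{0\}$. It satisfies*

$$
\mathcal AU=\tilde\nu,\qquad U=1+U(\tilde R,x_2)\ \text{ on face 1},\qquad U=U(x_1-J,R)\ \text{ on face 2}. \tag{14}
$$

*We have $1/C_c\le\delta\le C_c$. There are $r_1>0$ and a polynomial $P$, both independent of $k$, such that for $0\le j\le3$*

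$$
|\nabla^j(U-U_*)|\le\begin{cases}C\delta\,|u|^{-j},&|u|\le r_1,\\ P(x),&|u|>r_1.\end{cases} \tag{15}
$$

*Proof.* Appendix A gives $\mathbb E_x|x(s)|^2\le2e^{-2s}|x|^2+C_c$. The argument for (12) gives a minorization on bounded sets. By Harris' theorem (stated in Appendix B), $U$ exists and $|U|\le C_c(1+|x|^2)$.

The process $U(x(s))+N(s)-\tilde\nu s$ is a martingale, so $U$ locally solves the Dirichlet problem (14). Elliptic regularity [8] applies first in the interior. It then applies up to face 2, whose data are interior values. It finally applies up to face 1, whose data are now known to be smooth. Schauder estimates on balls of radius comparable to $(1+|x|)^{-1}$ give polynomial bounds away from the vertex.

To bound $\delta$ from below, run two copies with the same noise and with $x_2(0)=R$. Copy a starts at $x_1=\tilde\theta-J$. Copy b starts at $\tilde R-J$ and is credited with a spike at time zero. If $T_j$ are the spike times of either copy, then

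$$
e^s\big(x_1(s)-\tilde\theta\big)=H(s)-d\sum_{T_j\le s}e^{T_j},
$$

with the same function $H$ for both. For $n\ge2$, the time $T_n$ is the first passage of $H$ to the level $d\sum_{j<n}e^{T_j}$. By induction $T_n^b\le T_n^a$, so $N^b\ge N^a$ at all times. Also $\delta=\lim_t\mathbb E(N^b(t)-N^a(t))$.

With probability at least $1/C_c$, copy a does not fire before a large fixed time $s$ and then lies in a fixed compact subset of the wedge. On this event $N^b(s)-N^a(s)=1$, and the two voltages differ by $de^{-s}$. The conditional limit of the mean count difference is $1+U(x^b(s))-U(x^a(s))\ge\frac12$. Hence $\delta\ge1/C_c$.

At the vertex the boundary data in (14) tend to $U_*+\delta$ and $U_*$. A path started near the vertex leaves the wedge quickly and nearby, with probability close to one. So $|U-U_*|\le2\delta$ near the vertex. Rescale an annulus of radius $|u|$ to unit size. The drift, the source and the derivatives of the boundary data become $O(|u|)$. Schauder estimates now give (15) for small $r_1$, with $C$ uniform in $\beta\in(\pi/2,\pi)$. ∎

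### B. Colored-noise firing rate

We now insert $U$ into the balance equation of the colored circuit. Put $r=Kk$, $r'=2Kk/\sqrt\kappa$ and $\chi=\chi_r$.

#### 1. Extension across the thresholds

Extend $U-U_*$ across each face by a reflection that matches three derivatives, and cut the extension off in the angle. Multiply by a radial cutoff that vanishes for $|u|\le r/2$ and equals one for $|u|\ge r$. Adding back $U_*$ gives a function $\hat U$ on the plane. It equals $U$ on $\overline{\mathcal W}\cap\{|u|\ge r\}$. After decreasing $r_1$, it satisfies (15) with $\chi^{j/2}$ in place of $|u|^{-j}$.

The difference $\mathcal A\hat U-\tilde\nu$ vanishes unless $|u|\le r$ or $X>\ell$. In both cases $\omega\ge1/C$. By (8) and (11),

$$
|\langle\mathcal A\hat U\rangle-\tilde\nu|\le C\delta\langle\omega\chi\rangle+O^*(k^2)\le C\delta Ak^\gamma . \tag{16}
$$

Define

$$
\Phi_1=\hat U(x)-\hat U(x_1-d,x_2)-1,\qquad \Phi_2=\hat U(x)-\hat U(x_1-J,x_2-d).
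$$

By (14), $\Phi_i=0$ on face $i$ for $|u|\ge r$. Near the vertex, $\Phi_2-\Phi_1=\delta+O(|u|)$. For $x_1,x_2\le\theta+d/2$ the shifted arguments stay away from the vertex. There the $\Phi_i$ obey the same bounds as $\hat U-U_*$, again with a smaller $r_1$.

The true jumps of $x_1$ differ from $d$ and $J$ by $O(k^2)$. Thus (5) gives

$$
\langle\mathcal A\hat U\rangle=\nu+\mathcal N_1[\Phi_1]+\mathcal N_2[\Phi_2]+O^*(k^2). \tag{17}
$$

#### 2. Contribution of each spike

Take $w$ from Lemma 1 with $\varphi(V)=V$, so that $w=X-\ell$ at spikes of type 1. Let $\psi=n_1\cdot\nabla\Phi_1$, cut off smoothly between $x_1=\theta+d/4$ and $x_1=\theta+d/2$. By (9) and (11),

$$
k\,|\mathcal N[w\psi]|\le C\delta Ak^\gamma . \tag{18}
$$

We compare $\Phi_i$ with $kw\psi$ at each typical spike. Along a segment of length $Lk$, the weight $\chi$ changes by a factor of at most $C(1+L)^2$. When $X\ge0$, powers of $1+X$ are bounded by $Cg$.

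*Type 1 with $q\ge\ell$.* Project $u$ to $u-k(X-\ell)n_1$, on the line containing face 1. If this point lies on face 1 at distance at least $r$ from the vertex, Taylor's formula gives

$$
|\Phi_1-kw\psi|\le C\delta k^2g\omega\chi+O^*(k^2). \tag{19}
$$

Otherwise $\operatorname{Im}u\ge0$ forces $|u|\le Ck(1+X)$. Then $\Phi_1$ and $kw\psi$ each satisfy the bound (19).

*All other spikes.* Either $x_2=\theta$, or the spike has type 1 with $0<X\le q<\ell$. In both cases (3) and (4) give

$$
|u|\le Ck(1+|X|)/\kappa . \tag{20}
$$

There are three possibilities.

* A spike of type 2 with $q\le\ell$ lies on face 2. So $\Phi_2=0$ unless $|u|\le r$. Put $\sigma=0$.
* A spike of type 2 with $q>\ell$ lies within $Ck(1+X)$ of a zero of $\Phi_1$. So $\Phi_2$ is close to $\delta$. Put $\sigma=1$.
* A spike of type 1 with $q<\ell$ lies within $Ck$ of a zero of $\Phi_2$. So $\Phi_1$ is close to $-\delta$. Put $\sigma=-1$.

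The gradient bounds and (7) give, in all three cases,

$$
|\Phi_i-\sigma\delta|+k|w\psi|\le C\delta\,g\omega\,\frac{k\chi^{1/2}}{1+|X|}\le C\delta k^2g\omega\left(\kappa^{-1/2}\chi_r+\kappa^{-1}\chi_{r'}\right). \tag{21}
$$

Here we may assume $|u|\le r_1$, since otherwise we are in the first case and $w$ is negligible. For the second inequality, use $\chi^{-1/2}\le Cr'$ if $|u|\le r'$. If $|u|>r'$, use (20) and $\chi\le2\chi_{r'}$.

#### 3. The error formula

Summing (19) and (21) with the help of (11), and inserting (16)–(18), we obtain

$$
\left|\frac{\tilde\nu-\nu}{\delta}-S\right|\le CAk^\gamma\kappa^{-\gamma/2},\qquad S=\mathcal N_2[q>\ell]-\mathcal N_1[q<\ell]. \tag{22}
$$

The spikes counted in $S$ have $X\ge0$ and satisfy (20). On them $1\le C_ck^2g\omega\chi$, so (11) gives $|S|\le C_ck^\gamma$. This proves part (i) of the theorem.

### C. Strongly shared noise

Put $\Lambda=A(k/\kappa)^\gamma$. The right side of (22) is $C\kappa^{\gamma/2}\Lambda$, and $\kappa\to0$ as $c\to1$. Part (ii) therefore follows from

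$$
\liminf_{c\to1}\ \liminf_{k\to0}\ \inf_{t\ge e^{1/k}}S/\Lambda>0 . \tag{23}
$$

Suppose (23) fails. Choose a sequence with $c\to1$ and $\limsup S/\Lambda\le0$. For each $c$ we may take $k$ as small as we like, so all remainders with $c$-dependent constants tend to zero. In this subsection $r=k/\kappa$ and $\hat u=u/r$. By (4), $\operatorname{Im}\hat u=q-\ell$.

#### 1. The offset becomes uniformly distributed

Consider the distributions of $\hat u$ under $\langle\cdot\rangle/(\Lambda r^2)$ and under $\mathcal N/\Lambda$. By (10) and (11), along a subsequence they converge vaguely to measures $p\neq0$ and $n$. Equation (5), applied to smooth compactly supported functions of $\hat u$, gives

$$
\tfrac12\Delta p=n\ge0 .
$$

Hence $p$ is a nonnegative subharmonic function.

The wedge opens to the right half-plane. Since $x_2\le\theta$, the function $p$ vanishes in the left half-plane. Since no spike lies deeper than $k\ell$, it is harmonic in the right half-plane. A half-plane is non-thin at its boundary points, so $p=0$ on the imaginary axis. Upper semicontinuity makes $p$ continuous there.

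A nonnegative harmonic function on a half-plane that vanishes continuously on the boundary is linear. Thus $p=2a(\operatorname{Re}\hat u)_+$ for some $a>0$, and $n$ is $a$ times Lebesgue measure on the imaginary axis.

At spikes, a bound on $|q|$ implies a bound on $|\hat u|$. The distribution of $q$ under $\mathcal N/\Lambda$ therefore converges vaguely to $a\,dq$.

#### 2. The noise at firing becomes independent of the offset

Attach a mark $V$ to each spike. For type 1, take $V=X$. For type 2, run an independent copy of (6) from the state $(X,Y)$ just before the spike, and take its value $V$. Extend $\mathcal N$ to functions of the mark. Then

$$
\mathcal N[\varphi(V)f(q)]=\Pi(\varphi)\,\mathcal N[f(q)]+\mathcal N[wf(q)]
$$

for bounded continuous $\varphi$ and smooth compactly supported $f$.

Apply Lemma 3 to $r^{-1}f(q)$ times a cutoff in $\hat u$. By (11), the last term is at most $C(f,\varphi)\,\kappa\Lambda$. It follows that

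$$
\Lambda^{-1}\mathcal N(dV,dq)\longrightarrow a\,\Pi(dV)\,dq\quad\text{vaguely}. \tag{24}
$$

#### 3. The remaining term is positive

Every spike of type 1 has $V\le q$. For $B>\ell$ this gives

$$
\begin{aligned}
S&\ge\mathcal N[\ell<q<B]-\mathcal N_1[q\le B]\\
&=\mathcal N[\ell<q<B]-\mathcal N[V\le q\le B]+\mathcal N_2[V\le q\le B].
\end{aligned} \tag{25}
$$

By (24), the first two terms in the last line, divided by $\Lambda$, converge to

$$
a\left(B-\ell-\Pi\big((B-V)_+\big)\right)=-a\,\Pi\big((V-B)_+\big).
$$

Here we used that $\Pi$ has mean $\ell$. The result tends to zero as $B\to\infty$. This is the cancellation that the boundary shift achieves.

We show that the third term survives. Let $I=[\ell/4,\ell/2]$. A spike with $q\in I$ and $V>\ell/2$ must have type 2. Since $\Pi(V>\ell/2)>0$, (24) gives $\liminf\mathcal N_2[q\in I]/\Lambda>0$.

On these spikes $X=q$ and $\omega\ge1$, so (11) gives $\mathcal N_2[g;\,q\in I]\le C\Lambda$. At least half of their mass thus has bounded $|z|$. By (4), it has $Y=-h$ with $0<h\le h_0$ for a fixed $h_0$.

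Start (6) from such a state. Consider the event that

$$
|W|\le\ell/8\ \text{ on }\Big[0,\frac{8h}{\ell}\Big],\qquad W\le0\ \text{ on }\Big[\frac{h}{\ell+h_0},\frac{8h}{\ell}\Big].
$$

By Brownian scaling, its probability is bounded below uniformly in $h\le h_0$. On this event $\ell/8\le\dot Y\le\ell+h_0$ until $Y$ reaches zero. That time therefore lies in the second interval, and $V\le q$.

Hence $\liminf\mathcal N_2[V\le q\le B]/\Lambda$ has a positive lower bound independent of $B>\ell$. Taking $B$ large in (25) contradicts $\limsup S/\Lambda\le0$. This proves (23) and part (ii).

### D. Linearization in $k$

In the variable $x_1-k\ell$, the reduced circuit has fixed boundaries and an additional constant drift $-k\ell$. The Girsanov density of this drift over a fixed time is analytic in $k$ with values in $L^2$. The transition operator and the expected spike count are therefore analytic in the supremum norm with weight $1+|x|^2$.

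By Harris' theorem the eigenvalue one is simple and isolated. So the invariant law, and with it $\tilde\nu(k)$, is analytic near zero. In particular $\tilde\nu(k)=\nu_0+k\nu_1+O(k^2)$. For $c_*<c<1$ and small $k$ we arrive at

$$
\frac{k^{\gamma}}{C_c}\ \le\ \nu_0+k\nu_1-\nu(k)\ \le\ C_c\,k^{\gamma},\qquad \gamma=\frac{\pi}{\arccos(-c)} . \tag{26}
$$

Since $1<\gamma<2$, no polynomial in $k$ can remove this remainder. This proves part (iii). ∎

## IV. Discussion

The theorem confirms the boundary shift at first order in a coupled system with correlated input, for every $0<c<1$. For $c>c_*$ it shows that nothing is gained by higher integer orders. This applies to any scheme that produces a power series for the rate, whether it refines the boundary conditions or the effective Fokker–Planck operator. As $c\to1$ the exponent in (26) tends to one. Over this family of circuits, the remainder $o(k)$ cannot be replaced by $O(k^{1+\varepsilon})$ for any fixed $\varepsilon>0$.

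There is no conflict with the $O(k^2)$ remainder derived in [1,2] for one neuron with prescribed input. Here the inhibitory input is correlated with the noise, and its timing probes the interior of the boundary layer.

The closest earlier results treat either color or correlation. The single colored-noise neuron is studied in [1–6] and, by an integral equation, in [9]. Uncoupled white-noise pairs are studied in [10,11]. The exponent $\pi/\beta$ for Brownian motion in a wedge is classical [12]. For correlated Brownian motions, the density of the difference of two passage times is known to diverge at zero when $c>0$ [13]. Non-integer powers are also familiar from elliptic problems with perturbed corners [14]. The new point is that the colored-noise boundary layer produces such a power in a mean firing rate, and that it survives the boundary shift.

Several tools are borrowed. Reading a boundary shift as a mean overshoot comes from corrected diffusion approximations [15,16]. Comparing long-time averages through a Poisson equation is standard [17]. The slightly enlarged wedge in Lemma 4 is in the spirit of work on random walks in cones [18].

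We have not proved the lower bound for all $c>0$, and the compactness argument gives no numerical value of $c_*$. The proof also uses that the interneuron has white noise and that the inhibition is instantaneous. It leaves open what happens with filtered or delayed inhibition.

## Appendix A: Moment bounds

The process $z$ is Gaussian with variance at most $\frac12$ and time scale $k^2$. On any unit time interval,

$$
\mathbb P(\sup|z|>h)\le Ck^{-2}e^{-h^2/C}.
$$

Suppose $|z|\le d/(4k)$ on the interval. Between two spikes of type $i$, the variable $x_i$ then crosses $[\theta-d/2,\theta]$ upwards. In this band its drift is bounded, and its jumps are downward. Each crossing therefore needs either a fixed minimum time or an increase of $W_i$ by $d/4$. The number of crossings has all moments, uniformly in the initial state.

If the bound on $z$ fails, (1) bounds the number of type 1 spikes by $C(1+\sup|z|/k)$. So the spike counts per unit time have uniformly bounded moments of all orders.

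Each $x_i$ is an Ornstein–Uhlenbeck process minus the exponentially discounted sum of its jumps. Its supremum over a unit interval therefore has uniformly bounded moments too. Hölder's inequality now shows that atypical states are negligible. The same argument applies to the reduced circuit and gives the bound used in Lemma 5.

Between spikes, $y$ follows a continuously differentiable Gaussian process with positive variance. By Bulinskaya's lemma it almost surely reaches threshold with nonzero speed, so $X>0$ there. Spikes of the two types almost surely do not coincide, because the free evolution of $x_2$ has a density given $W_1$.

## Appendix B: The half-range problem

We use Harris' theorem in the form of [19]. Suppose a Markov kernel $Q$ satisfies $QF\le\lambda F+C$ with $F\ge1$ and $\lambda<1$. Suppose also that on each sublevel set of $F$ it dominates a fixed nonzero measure. Then $Q$ has a unique invariant law $\Pi$, and

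$$
|Q^n\varphi-\Pi(\varphi)|\le C'e^{-n/C'}F\qquad\text{for }|\varphi|\le F .
$$

The constant $C'$ depends only on the constants in the hypotheses.

In the variables $Y$ and $v=X-Y$, the generator of (6) is $\mathcal L_0=\frac12\partial_v^2-v\partial_v+v\partial_Y$. We have $\mathcal L_0e^X=\frac12e^X$ and

$$
\mathcal L_0(e^Y\cosh2v)=e^Y\big((2+v)\cosh2v-2v\sinh2v\big)\le Ce^X .
$$

Thus $e^Y\cosh2v-2Ce^X$ is a local supermartingale, bounded below on $Y\le0$. Stopping at $Y=0$ gives

$$
\mathbb E\cosh2V\le2e^Y\cosh2v+C .
$$

The velocities at the first passages of successive integer levels form a Markov chain. The last inequality is its Lyapunov condition, with $\lambda=2/e$. For the minorization, start at $Y=-1$ and kill the process when $Y$ leaves $(-2,0)$. The killed process has a continuous, strictly positive transition density in the interior [20], which gives the required common component.

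Harris' theorem yields $|w|\le Ce^{4\eta Y+2|v|}$ for some $\eta\in(0,\frac12]$. By (4), $v=z-k\theta-k^2Y$, so $|w|\le Ce^{2\eta X+3|z|}$. Together with $X\le z+1$ this gives (7).

Hörmander's theorem gives smoothness in $Y<0$. A path started near $Y=0$ with $X>0$ exits almost at once. With the moment bound above, this gives the boundary value.

Finally, $\mathbb E_{X,Y}V-X$ is annihilated by $\mathcal L_0$ and vanishes at $Y=0$, $v>0$. It equals $\Pi(V)-Y-v$ up to a term that decays exponentially as $Y\to-\infty$. After $v\to-v$ this is the Milne problem for the Kramers equation. Its extrapolation length is $|\zeta(\frac12)|/\sqrt2$ in our units ([3], [21], and Eq. B.11 of [4]). Hence $\Pi(V)=\ell$.

## Appendix C: Comparison functions for the wedge

On the sector $|\arg u|<\pi/(2\gamma-1)$, put

$$
f_-=u^\gamma,\qquad f_+=u^\gamma+u^{\gamma-1/2},\qquad G_\pm=\tfrac14\log^+\left|\frac{f_\pm+2}{f_\pm-2}\right| .
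$$

On the edges of the sector $\operatorname{Re}f_\pm<0$, so we may extend $G_\pm$ by zero. Each $G_\pm$ is positive exactly where $\operatorname{Re}f_\pm>0$. It is harmonic there except for one logarithmic pole on the positive axis, and it is subharmonic away from that pole. The pole of $G_+$ is $u=1$.

The positivity set of $G_-$ is $\mathcal W$. For $|\arg u|=\beta/2+h$,

$$
|u|^{-\gamma}\operatorname{Re}f_+=-\sin\gamma h+|u|^{-1/2}\sin\left(\tfrac\beta4-(\gamma-\tfrac12)h\right).
$$

The positivity set of $G_+$ therefore contains $\{|\arg u|\le\beta/2+C^{-1}(1+|u|)^{-1/2}\}$.

Convolve $G_\pm(u\pm1)$ with a smooth nonnegative bump of small fixed radius and unit mass. Then apply a fixed dilation $\Psi\mapsto a^{-\gamma}\Psi(\cdot/a)$, with $a$ large for the plus sign and small for the minus sign. The resulting functions $\Psi_\pm$ satisfy (b) and (c).

For large $|u|$, the function $G_\pm$ is the positive part of $\operatorname{Re}u^{-\gamma}+O(|u|^{-\gamma-1/2})$. The gradient of the error is $O(|u|^{-\gamma-3/2})$, and both bounds are uniform in $\gamma$. This gives (a).

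The radial derivative of $\operatorname{Re}u^{-\gamma}$ vanishes on the faces of the wedge. Taking the positive part therefore preserves uniform convergence of the radial derivatives. Translation and convolution do not affect the limit. This gives (d), with limit $\mathbf 1_{\mathcal W}\operatorname{Re}u^{-\gamma}$.
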